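# Novelty, Sketches, and the Exponent 2k−1: Conditional Lower Bounds for Planning Width

Claude

*Autonomous unpublished manuscript*

## Abstract

On a problem with $N$ atoms, branching factor $b$, and width $k$, the procedure IW($k$) expands at most $N^k$ states. The running time established by Bonet and Geffner is nevertheless $O(bN^{2k-1})$, and it is $O(bN^{m+2k-1})$ for a sketch of width $k$ over $m$ features. The extra factor $N^{k-1}$ is spent on novelty tests. We give three conditional results showing that this factor belongs to the problems and not to the algorithm. They apply to every $k\ge2$, with $b\le 3$, and do not require optimal plans. First, no combinatorial STRIPS planner improves either exponent, for width or serialized width, unless the combinatorial clique hypothesis fails. Second, among simulator-based breadth-first planners with arbitrary pruning, the exponent $2k-1$ is optimal for all $k$ if and only if the OuMv$_K$ hypothesis holds for all $K$. Third, both exponents are optimal for all simulator-based planners under a stronger form of that hypothesis, in which preprocessing time is unlimited. The results share one construction, in which the tuple that witnesses the width rotates around a hidden solution.

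## 1 Introduction

Width-based search prunes every state that contains no new tuple of at most $k$ atoms (Lipovetzky and Geffner 2012). At most $N^k$ states survive, and the cost of the search is often quoted as $O(N^k)$ (e.g., Junyent, Jonsson, and Gómez 2018). Bonet and Geffner (2020, 2024) also account for the pruning test, which inspects up to $O(N^{k-1})$ tuples per state. They obtain the exponent $2k-1$ for IW($k$), and $m+2k-1$ for searches guided by a sketch over $m$ features. The cost of the test matters in practice, and it has motivated approximate versions (Singh et al. 2021).

Their analysis contains a suggestive contrast. If an optimal Markovian policy uses $k$ goal-separating features that are given explicitly, the exponent is $k$ (Bonet and Geffner 2020, Theorem 12). If the features are only captured by unknown tuples of $k$ atoms, the exponent nearly doubles. Is that the price of not knowing the tuples, or could a better planner avoid it?

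We know of no earlier lower bound on this running time beyond the number of states, which Junyent, Gómez, and Jonsson (2021) determine exactly for IW($k$). The hardness results of Song et al. (2026), Nguyen (2026), and Kaczmarczyk and Schierreich (2026) concern computing the width, rather than solving a problem whose width is promised to be small.

In this work, we show that the exponents are **optimal under fine-grained hypotheses**. It does not suffice to show that novelty is hard to test, because a planner need not test it. We construct problems of **bounded width and constant branching** in which finding any plan amounts to answering about $N^{k-1}$ questions, each about a table with about $N^k$ entries.

The next two sections fix the definitions and hypotheses, and Section 4 gives the construction. We then apply it to STRIPS planners, breadth-first planners, and arbitrary planners.

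## 2 Width and Sketches

States and tuples are sets of atoms. Actions have unit cost, and the *depth* of a state is its distance from the initial state.

**Definition 1** (Lipovetzky and Geffner 2012; Bonet and Geffner 2020). A problem $P$ has **width** at most $k$ if there are tuples $t_0,\dots,t_p$, of at most $k$ atoms each, such that:

1. $t_0$ holds initially;
2. every optimal plan for $t_i$ extends by one action to an optimal plan for $t_{i+1}$;
3. every optimal plan for $t_p$ is an optimal plan for $P$.

A tuple is **private** to a state $s$ if it holds in $s$ and every other reachable state in which it holds is deeper than $s$. The following criterion is the easy direction of a characterization by Nguyen (2026).

**Lemma 2.** *Let $s_0,\dots,s_p$ be a shortest path to a goal. If each of $s_1,\dots,s_p$ has a private tuple of at most $k$ atoms, then $P$ has width at most $k$.*

*Proof.* Let $t_0=\emptyset$ and let $t_i$ be private to $s_i$. The optimal plans for $t_i$ are the plans of length $i$ that end in $s_i$. The three conditions follow. ∎

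We need a single sketch for each $m\ge1$. The sketch $R_m$ has numerical features $d_1,\dots,d_m$ and the rules

$$\{d_i>0\}\mapsto\{d_i{\downarrow},\ d_{i+1}?,\dots,d_m?\},\qquad i=1,\dots,m.$$

It is well-formed: on any cycle of rules, the least index $i$ used gives a feature that decreases and never increases.

Our features will be zero in goal states and positive elsewhere. The rules, and the serialization they induce, then make $s'$ a *subgoal* for $s$ exactly when $d(s')$ is lexicographically smaller than $d(s)$. The subproblem $P[s]$ is to reach a goal or subgoal from $s$. There are two associated notions of width (Bonet and Geffner 2020, Definitions 21 and 35):

- The **serialized width** is at most $k$ if $P[s]$ has width at most $k$ for the initial state $s$ and, inductively, for every closest subgoal.
- The **sketch width** is at most $k$ if $P[s]$ has width at most $k$ for every reachable $s$.

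Features are *linear* if they take at most $N$ values and are computable in time $O(bN)$.

**Theorem 3** (Bonet and Geffner 2020, Theorems 2, 22, and 37). *Suppose that each transition changes a bounded number of atoms. Problems of width at most $k$ are solvable in time $O(bN^{2k-1})$. Problems of serialized or sketch width at most $k$, over $m$ linear features and with constant-time subgoal tests, are solvable in time $O(bN^{m+2k-1})$.*

## 3 Planners and Hypotheses

Algorithms run on a word RAM with logarithmic word size. They may be randomized, with success probability at least $2/3$.

As in Bonet and Geffner's framework, transitions need not have a declarative description. A **simulator-based planner** receives $N$ and the initial state, and may *expand* any state it has generated. For each successor, the simulator returns a serial number, the atoms that changed, the values of any features, and whether it is a goal.

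**Definition 4.** A simulator-based planner has **exponent** $\alpha$ on a family of problems if, for each constant $c$, it generates a goal in time $O(N^\alpha)$ on every member with $b\le3$ and at most $c$ changes per transition. It is **breadth-first** if it always expands nodes in order of nondecreasing depth. It may decide in any way which nodes to prune.

The *combinatorial clique hypothesis* says that no combinatorial algorithm detects $q$-cliques in $n$-vertex graphs in time $O(n^{q-\delta})$, for any $q\ge3$ and $\delta>0$. As usual, "combinatorial" is an informal term that excludes techniques such as fast matrix multiplication.

The other hypotheses concern online queries. Call the elements of $[n]^K$ *words*, where $[n]=\{1,\dots,n\}$. A *query* is a product $U=U_1\times\dots\times U_K\subseteq[n]^K$. In the problem OuMv$_K$, a set $M$ of words is preprocessed. One must then decide whether $M\cap U\neq\emptyset$ for each query, before seeing the next.

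**Definition 5.** The **OuMv$_K$ hypothesis** (Jin and Xu 2022) says that no algorithm with polynomial preprocessing time answers $n^\gamma$ queries in total time $O(n^{\gamma+K-\delta})$, for any $\gamma,\delta>0$. The **static OuMv$_K$ hypothesis** says that no data structure of polynomial size, however it is computed, answers every query in time $O(n^{K-\delta})$, for any $\delta>0$.

The case $K=2$ of the first is equivalent to the online matrix-vector conjecture of Henzinger et al. (2015). The static form is our variant, and is not standard. It concerns running time; its analogue for memory probes is false for $K=2$ (Larsen and Williams 2017).

Several fine-grained hypotheses were refuted in 2026 (Alman and Vassilevska Williams 2026; Fischer 2026), reportedly including the non-combinatorial clique hypothesis (arXiv:2612.27091). We know of no refutation of the three used here. All our theorems are reductions and hold regardless.

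## 4 Rotating Windows

Fix constants $k\ge2$, $m\ge0$, and $g\ge1$, and let $K=kg$. We build a state space in which an agent selects a word of a query, letter by letter. Each state on the way must have a tuple of only $k$ atoms that determines the letters already selected and certifies that the entire word is in the query.

Arrange the positions $1,\dots,K$ on a cycle. The **window** $I_e$ consists of the $g$ consecutive positions ending at $e$; it wraps around when $e<g$. For every $j$, the $k$ windows with $e\equiv j\pmod g$ partition the cycle. An assignment of letters to some positions **fits** $U$ if the letter at each position $i$ is in $U_i$.

There are two main kinds of atoms:

- **offers** $O_e(z)$, for $e\ne g$ and $z\in[n]^{I_e}$;
- **choices** $C_e(z)$, for $g\le e<K$ and $z\in[n]^{I_e\cup\{e+1\}}$.

We write $O_e(y)$ and $C_e(y)$ for the atoms obtained by restricting a longer assignment $y$.

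Offers are managed by a fixed **script**. The instruction *load* $O_e(z)$ adds that atom if $z$ fits the current query, and *drop* deletes it. The script loads all offers with $e>g$, runs Visit on the empty string, and drops those offers. For $u\in[n]^e$, Visit($u$) is defined as follows:

- If $e=g$, it is the single instruction *fork* $u$.
- If $e<g$, it loads all $O_e(z)$ with $z$ agreeing with $u$ on positions $1,\dots,e$ (there are none when $e=0$). It then runs Visit($u1$), …, Visit($un$), and drops these offers.

Level $e$ of the recursion has $n^e$ calls, each with $O(n^{g-e})$ instructions of its own, so the script has length $O(n^g)$. It has the following invariant.

> $(*)$ At *fork* $u$, the atom $O_e(z)$ is true iff $z$ fits the query and, when $e<g$, $z$ agrees with $u$ on positions $1,\dots,e$.

**Definition 6.** A **round** with query $U$ is a tree with three kinds of states.

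1. The **spine** is a path that executes the script, one instruction per step. A *position atom* records the next instruction.
2. At *fork* $u$, if $u$ fits $U$, the spine state has a second successor, the **side state** $u1$. In general, a side state is a string $w=w_1\dots w_{j+1}$ with $g\le j<K$ whose first $j$ letters fit $U$. It contains the atoms of its fork state and the choices $C_g(w),\dots,C_j(w)$. If $w_{j+1}<n$, one move increments $w_{j+1}$. If $w_{j+1}\in U_{j+1}$, another move appends the letter 1 or, when $j+1=K$, enters the tail of $w$.
3. The **tail** of a word $y\in U$ is a path of bounded length. Its $a$-th state is the side state $y$ with $C_{K-1}(y)$ replaced by a new copy $C^a_{K-1}(y)$. Its first state is the **exit** of $y$.

We append $O(n)$ idle instructions to the script, so that all side and tail states are shallower than the end of the spine. Each state has at most two successors, and a round uses $O(n^{g+1})$ atoms.

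**Lemma 7.** *Let $y\in U$, and let $s$ be a side or tail state on the path to the end of the tail of $y$. There is a tuple $t\subseteq s$ of $k$ atoms with the following property. If $t$ holds in a state $s'$ of a round with query $U'$, then $y\in U'$, and $s'$ is the counterpart of $s$ in that round or a descendant of it.*

*Proof.* Suppose first that $s$ is the side state $w=y_1\dots y_jv$. Take one atom for each of the $k$ indices $e\equiv j\pmod g$:

$$t=\{C_e(w): g\le e\le j\}\ \cup\ \{O_e(y): e<g\text{ or }e>j\}.$$

The choices hold in $s$ by definition, and the offers hold by $(*)$.

Let $t$ hold in $s'$. Since $t$ contains $C_j(w)$, the state $s'$ is off the spine, and its string $w'$ has at least $j+1$ letters. Put $e_0=j\bmod g$. The choices in $t$ force $w'$ to agree with $w$ on positions $e_0+1,\dots,j+1$. If $e_0>0$, the offer $O_{e_0}(y)$ and $(*)$ force agreement on positions $1,\dots,e_0$ too. Thus $w$ is a prefix of $w'$, and $s'$ is the side state $w$ or a descendant of it.

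In particular, $y_1\dots y_j$ fits $U'$. The windows of the offers in $t$ cover positions $j+1,\dots,K$, so by $(*)$ the remaining letters of $y$ also fit $U'$. Hence $y\in U'$.

If $s$ is the $a$-th state of the tail, use the tuple of the side state $y$ with $C^a_{K-1}(y)$ in place of $C_{K-1}(y)$. The argument is the same. ∎

**Example.** Let $k=g=2$. While the third letter is being selected, with current value $v$, the tuple is $\{C_2(y_1,y_2,v),\,O_4(y_3,y_4)\}$. While the fourth is being selected, it is $\{C_3(y_2,y_3,v),\,O_1(y_4,y_1)\}$. The boundary between the two atoms has moved by one position. The letter $y_1$ has passed from the choice to the offer, making room for the new letter. ▪

Rounds are numbered by a counter with $m+k-1$ digits in base $n^g$, with one true atom per digit. The $k-1$ low digits are the *round digits*, and the $m$ high digits are the *phase digits*. A **phase** consists of the rounds with the same phase digits. Thus a phase has $\rho=n^{(k-1)g}$ rounds, and there are $r_{\max}=n^{(m+k-1)g}$ rounds in all. A word in the query of a round is **fresh** if it is in no earlier query of that phase.

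**Lemma 8.** *Suppose that rounds are entered in order and only through their first states. Take the first state of a phase as the initial state. Let $s$ be a state of a round of this phase that is shallower than all states of later rounds. If $s$ is on the spine, or on the path to the end of the tail of a fresh word, then $s$ has a tuple of $k$ atoms that is private among the states of rounds.*

*Proof.* For a spine state, take the round digits and the position atom. Within the phase, these hold only in $s$ and in side or tail states below it. Otherwise take the tuple of Lemma 7. By freshness it holds in no earlier round of the phase, and in the round of $s$ it holds only at or below $s$. In both cases, the states of later rounds are deeper by assumption. ∎

Rounds are **concatenated** if the end of each spine leads to the first state of the next round. The idle instructions then ensure the depth condition of Lemma 8 for every $s$.

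## 5 From Cliques to STRIPS Problems

The first application follows a familiar pattern: enumerate part of a clique, and search for the rest among its common neighbors (cf. Jin and Xu 2022). Rotating windows let this be done within width $k$.

**Theorem 9.** *Let $q=(m+2k-1)g$. From an $n$-vertex graph $H$, one can build in time $O(n^{g+3})$ a STRIPS problem $P_H$ with $O(n^{g+1})$ atoms, actions of constant size, and $b\le2$, that is solvable iff $H$ has a $q$-clique. If solvable, $P_H$ has width at most $k$ when $m=0$. When $m\ge1$, it has serialized width at most $k$ under $R_m$, with linear features.*

*Proof.* **Construction.** Concatenate $r_{\max}$ rounds, and read the counter as a sequence $x$ of $q-K$ vertices. Let $V_x$ be the set of common neighbors of these vertices if they form a clique, and the empty set otherwise. The query of round $x$ is $V_x^K$.

The tail of $y$ has one step for each pair of positions, and the step is possible only if the two letters are adjacent in $H$. The last step adds the goal atom. A goal is therefore reachable iff $H$ has a $q$-clique.

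**Encoding.** Add atoms for the individual letters of $x$ and of the current string, complementary atoms for $v\in V_x$ and $v\notin V_x$, and a mode atom. The mode says whether the state is on the spine, in a tail, or a side state of a given length. The actions are as follows.

- A prelude to the script computes $V_x$. For each $v$, it inserts $v$ and then performs one test for each letter and each pair of letters of $x$, removing $v$ if a required edge is missing. These $O(n)$ instructions need $O(n^2)$ actions each, one per value of the letters tested.
- A script instruction consults at most $g$ membership atoms, so it needs $O(1)$ actions with mutually exclusive preconditions.
- A move from a side state is determined by its last choice atom and the membership of its last letter. This gives $O(n^{g+1})$ actions.
- A step of a tail needs one action per copied choice atom and edge. This gives $O(n^{g+3})$ actions.
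- Incrementing the counter needs one action for each digit at which the carry can stop and each value of that digit. This gives $O(n^g)$ actions.

Each action has size bounded in terms of $k,m,g$, and at most two apply in any reachable state. The added atoms and instructions do not affect Lemmas 7 and 8.

**Width.** Let $m=0$, and take a closest goal, in the tail of a word $y$. This word is a clique, so it is fresh: in an earlier query it would give a closer goal. Lemmas 8 and 2 give width at most $k$.

**Serialized width.** Let $m\ge1$. Set $d_i=0$ in goal states, and elsewhere let $d_i$ be $n^g$ minus the $i$-th phase digit. These features are linear. The subgoals of a state are the goals and the states of later phases.

Start at the first state of a phase. If the phase contains a goal, the closest subgoals are goals, and the preceding argument applies. Otherwise the closest subgoal is the first state of the next phase. The spine states leading to it have private tuples by Lemma 8, and the newly incremented phase digit is private to it. Hence every subproblem up to the first phase containing a goal has width at most $k$, and no other subproblem arises. ∎

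Write $|P|\ge N$ for the size of the STRIPS description of $P$.

**Theorem 10.** *Let $k\ge2$, $m\ge0$, and $0<\varepsilon\le1$. Suppose that an algorithm finds plans in time $O(|P|^{m+2k-1-\varepsilon})$ for STRIPS problems with constant-size actions, $b\le2$, and width at most $k$ (if $m=0$) or serialized width at most $k$ under $R_m$ (if $m\ge1$). Then for some $q$, $q$-cliques can be detected in time $O(n^{q-1})$, and combinatorially so if the algorithm is combinatorial.*

*Proof.* Take $g\ge3(m+2k)/\varepsilon$. Build $P_H$, run the algorithm up to its time bound, and accept iff it outputs a valid plan. The exponent of $n$ is

$$(g+3)(m+2k-1-\varepsilon)\le q+3(m+2k-1)-\varepsilon g\le q-1.\qquad∎$$

## 6 Breadth-First Planners

We now drop the restriction to combinatorial algorithms. From here on, a tail consists of its exit alone. Problems have $N=O(n^{g+1})$ atoms, and the number of changes per transition is bounded in terms of $k$ and $m$.

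Given the queries as bit vectors, a simulator call takes constant time. With each serial number, the simulator stores the counter, script position, and string of the state. The script and the positions at which each offer is loaded and dropped are precomputed.

If $0<\varepsilon\le1$ and $\varepsilon g\ge m+2k+1$, then $(g+1)(m+2k-1-\varepsilon)\le g(m+2k-1)-2$, and so

$$N^{m+2k-1-\varepsilon}=O\big(r_{\max}\,n^{K-2}\big).\tag{1}$$

Call a query **thin** if it contains at most $n^2$ words of $M$. As in Larsen and Williams (2017), the other queries are handled by sampling.

**Theorem 11.** *If, for some $k\ge2$, a breadth-first planner has exponent less than $2k-1$ on problems of width at most $k$, then the OuMv$_{kg}$ hypothesis fails for all large $g$.*

*Proof.* Let $m=0$, so that $r_{\max}=\rho$. For large $g$, (1) bounds the planner's time by some $T=O(\rho n^{K-2})$. We answer $\rho$ queries online.

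Store $M$ as a bit table and keep a list $L\subseteq M$, initially empty. Start $\Theta(\log n)$ independent copies of the planner on a problem with concatenated rounds and no goal. The queries of its rounds are supplied as they arrive. Process a query $U$ as follows.

1. Sample $\Theta(n^{K-2}\log n)$ words. If one lies in $M\cap U$, answer yes and skip the other steps.
2. Make $U$ the query of the next round. Continue each copy until it halts, has used $T$ steps in total, or asks to expand the first state of the following round. Whenever a copy generates the exit of a word of $M$, insert that word into $L$ if it is absent.
3. Answer yes iff $L\cap U\neq\emptyset$.

With high probability, only thin queries reach step 2. Then $|L|\le\rho n^2=n^{K-g+2}$, and the total time is $O(\rho n^{K-1})$. Positive answers are always correct.

Now fix the samples of step 1. This fixes the queries $U^1,U^2,\dots$ of the rounds, with empty queries for unused rounds. Let $y\in M\cap U^x$ be fresh, and consider the problem in which the exit of $y$ in round $x$ is made the only goal. It has width at most $k$ by Lemmas 8 and 2, so the planner generates this exit within $T$ steps with probability at least $2/3$.

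Until that happens, its run is the same as on the problem without a goal. The exit is shallower than the first state of round $x+1$. Being breadth-first, the planner cannot generate the exit after expanding that state. Thus, with high probability, some copy puts $y$ into $L$ before $U^x$ is answered.

There are polynomially many pairs $(x,y)$, so with high probability this holds for all of them. Every word of $M\cap U^x$ is fresh in round $x$ or in an earlier round, so all answers are correct. ∎

The hypothesis is also necessary. The proof uses the standard device of splitting a table into small cells and deleting the witnesses found (Vassilevska Williams and Williams 2018).

**Theorem 12.** *If the OuMv$_K$ hypothesis fails for some $K\ge2$, then for every $k>K$, IW($k$) has a randomized implementation with exponent less than $2k-1$.*

*Proof.* Suppose that, over an alphabet of size $\ell$, a batch of $\ell^\gamma$ queries takes time $O(\ell^{\gamma+K-\delta})$, where we may assume $\delta\le1$. Take $\ell=\lfloor N^\eta\rfloor$, with $\eta>0$ so small that preprocessing, scanning $\ell^K$ entries, and running one batch each take time $O(\sqrt N)$.

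Maintain the set $Z\subseteq[N]^k$ of atom sequences contained in no state generated so far. Partition $[N]^k$ into cells by fixing the first $k-K$ entries and confining each other entry to an interval of length $\ell$. Each cell has an OuMv$_K$ structure for its part of $Z$. After each full batch, the structure is restored by undoing its writes.

The initial state is processed directly. Let $s$ be any later generated state. A sequence of $Z$ contained in $s$ must include one of the boundedly many atoms just added. Since $Z$ is closed under permutations, it suffices to search the cells whose first entry is such an atom and whose other fixed entries lie in $s$. There are $O(N^{k-1}/\ell^K)$ of them.

Query each with the restrictions of $s$ to its intervals. On a positive answer, scan the cell, delete the sequences contained in $s$ together with their permutations, and rebuild the affected cells. The state is novel iff something is deleted.

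There are $O(N^k)$ generated states, cells, and deletions. Full batches cost $O(N^{2k-1}\ell^{-\delta})$ in total. Scans, rebuilds, incomplete batches, and copying states cost $O(N^{k+1})$. A majority vote over $O(\log N)$ independent copies makes all answers correct with high probability, since the queries made under correct answers do not depend on the random bits. As $k\ge3$, the exponent is below $2k-1$. ∎

Together, the two theorems say that **$2k-1$ is the optimal exponent of breadth-first planners for every $k\ge2$ iff the OuMv$_K$ hypothesis holds for every $K\ge2$.**

## 7 Arbitrary Planners

A planner that is not breadth-first can run along the spine, read all the queries, and process them together. To prevent this, we make each round accessible only through a fresh word of the previous one. We also remove dead ends, so that the width bound for sketches holds at every reachable state.

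A **history** is a sequence $h=(U^1,y^1),\dots,(U^r,y^r)$, with $r\le r_{\max}$, in which each $y^x\in U^x$ is fresh. For $r\ge1$, the problem $P_h$ has $r$ rounds with these queries. The spines are no longer linked to each other, and rounds are connected by *corridors* instead.

Let $D$ be the number of offer and choice atoms, copies included. A corridor is a path that runs through these atoms in a fixed order, deleting one per step if present. There are two kinds.

- A **forward corridor** starts from the exit of $y^x$ and deletes the position atom on entry. It has $D+2$ states, marked by atoms $F(1),\dots,F(D+2)$. It leads to the first state of round $x+1$, or to a goal if $x=r$.
- A **reset corridor** starts from every state of a round, except the first state of a phase. It deletes the position atom and the round digits on entry. It has $D+1$ states, marked by atoms $B(1),\dots,B(D+1)$, and leads to the first state of the current phase.

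Now $b\le3$, the set of atoms does not depend on $h$, and simulator calls still take constant time.

For $m\ge1$, the features are as in Theorem 9, with one change. In non-goal states, $d_m$ is doubled, and then increased by one unless the state is the first of its phase. The features remain linear.

**Lemma 13.** *The problem $P_h$ has width at most $k$ if $m=0$, and sketch width at most $k$ under $R_m$ if $m\ge1$.*

*Proof.* We apply Lemma 2 to the subproblem at each reachable non-goal state $s$. For $m=0$, only the first case is needed.

*The state $s$ is the first of a phase.* Its subgoals are the goal and the states of later phases. The shortest path to one passes through the exits of the words $y^x$ of the phase, since resets only return to $s$. Lemma 8 gives its round states tuples that are private among round states.

These tuples remain private when corridors are included. A corridor state has no position atom. Its offers and choices all hold in the shallower round state from which a shortest path enters the corridor.

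For a state in a forward corridor, take $F(i)$ and the $k-1$ round digits. For the final state, take the goal atom or the newly incremented phase digit.

*The state $s$ is any other state of a round.* The first state of its phase is now a subgoal, and an immediate reset reaches it in $D+2$ steps. Later resets take longer, as does any path through a forward corridor. The atom $B(i)$ is private to the $i$-th state of this path. The round digits and the position atom are private to the last state.

*The state $s$ is in a corridor.* The path is forced until the corridor ends, and the markers are private along it. The state that follows the corridor is identified by its position atom or by the goal atom. If that state is not yet a subgoal, continue as in the second case. ∎

The planner cannot be given a round unless we already know a fresh word for it, so the previous reduction no longer applies. Instead, we feed it difficult rounds until it can afford no more of them, and store its memory at that point. This greedy saturation is in the spirit of the preprocessing of Larsen and Williams (2017).

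**Theorem 14.** *Let $k\ge2$ and $m\ge0$. Suppose that a simulator-based planner has exponent less than $m+2k-1$ on problems of width at most $k$ (if $m=0$) or sketch width at most $k$ under $R_m$ (if $m\ge1$). Then for all large $g$ and $K=kg$, every $M\subseteq[n]^K$ has a data structure of polynomial size that answers every query in time $O(n^{K-1})$. Thus the static OuMv$_K$ hypothesis fails.*

*Proof.* By Lemma 13 and (1), the planner solves every $P_h$ within $T=O(r_{\max}n^{K-2})$ steps with probability at least $2/3$. Restart it after each unsuccessful attempt, including the cost of clearing memory in $T$. Its expected time is then at most $2T$.

**Saturation.** Let $E(h)$ be the expected time until the planner, run on $P_h$, first generates the exit of $y^r$ in round $r$. Put $E(h)=0$ for the empty history. We have $E(h)\le2T$. Up to this moment, the run is the same for every extension of $h$.

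Set $\theta=2T/r_{\max}=O(n^{K-2})$. Call $(U,y)$ *eligible* for $h$ if $U$ is thin, $y\in M$, and appending $(U,y)$ gives a history. Starting from the empty history, repeatedly append an eligible pair that increases $E$ by more than $\theta$.

A history of length $r_{\max}$ built in this way would have $E>2T$. So the process stops at a history $h$ of length $r<r_{\max}$, for which every eligible pair increases $E$ by at most $\theta$.

**Snapshots.** A snapshot consists of the memories of the planner and simulator at the moment defining $E(h)$, together with random bits for $2\theta$ further steps. It has polynomial size, and its distribution depends only on $h$.

To *resume* a snapshot on $U$, run it for $2\theta$ steps, giving round $r+1$ the query $U$ and no forward corridor. If $(U,y)$ is eligible, this run agrees with the run on the extended problem until the exit of $y$ in round $r+1$ is generated. By Markov's inequality, the exit is generated with probability at least $1/2$.

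There are at most $2^{Kn}n^K$ eligible pairs. By a union bound, there is a collection of $O(n)$ snapshots such that each eligible pair is served by at least one.

**The data structure.** Store $M$, the history $h$, these snapshots, and a list $L\subseteq M$ with two parts.

- The first part meets every query that is not thin. A random word of $M$ lies in such a query with probability more than $n^{2-K}$, and there are at most $2^{Kn}$ queries. Hence $O(n^{K-1})$ words suffice.
- The second part contains all words of $M$ in those queries of $h$ that belong to the phase of round $r+1$. These queries are thin, so it has at most $\rho n^2\le n^{K-1}$ words.

Given $U$, scan $L$ and resume every snapshot on $U$, undoing the writes afterwards. Answer yes iff $L$ meets $U$ or some run generates, in round $r+1$, the exit of a word of $M$. The time is $O(n^{K-1}+n\theta)=O(n^{K-1})$.

Positive answers are correct, because exits exist only for words of $U$. Conversely, let $y\in M\cap U$. If $U$ is not thin, the first part of $L$ meets $U$. If $y$ is not fresh, it lies in the second part. Otherwise $(U,y)$ is eligible, and some snapshot finds $y$. ∎

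## 8 Conclusions

We have related the running times in Theorem 3 to clique detection and to online product queries. Table 1 collects the consequences. Under the stated hypotheses, a planner that knows only that suitable tuples of $k$ atoms exist must pay essentially the factor $N^{k-1}$ that IW($k$) spends looking for them.

| Thm | Planners | Problems ($k\ge2$) | Optimal exponent | Assumption |
|---|---|---|---|---|
| 10 | Combinatorial, STRIPS input | Width or serialized width $k$ | $m+2k-1$ | Combinatorial clique |
| 11, 12 | Breadth-first, simulator | Width $k$ | $2k-1$ | OuMv$_K$ for all $K$; necessary for optimality at all $k$ |
| 14 | Arbitrary, simulator | Width or sketch width $k$ | $m+2k-1$ | Static OuMv$_K$ for all $K$ |

*Table 1: The lower bounds, with $m=0$ for plain width.*

The bounds are conditional and worst-case, and they concern the exponent of $N$ rather than the factor $b$. Two questions remain. One is whether Theorem 14 can be based on the ordinary OuMv$_K$ hypothesis; our proof gives no efficient way to find the saturated history. The other is whether algebraic methods can lower the exponent when the STRIPS description is available, which Theorem 10 does not exclude.

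## References

Alman, J., and Vassilevska Williams, V. 2026. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

Bonet, B., and Geffner, H. 2020. General policies, serializations, and planning width. arXiv:2012.08033.

Bonet, B., and Geffner, H. 2024. General policies, subgoal structure, and planning width. *JAIR* 80:475–516.

Fischer, N. 2026. The hyperclique hypothesis is false. arXiv:2611.03880.

Henzinger, M.; Krinninger, S.; Nanongkai, D.; and Saranurak, T. 2015. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. *STOC*.

Jin, C., and Xu, Y. 2022. Tight dynamic problem lower bounds from generalized BMM and OMv. *STOC*. arXiv:2202.11250.

Junyent, M.; Gómez, V.; and Jonsson, A. 2021. Hierarchical width-based planning and learning. *ICAPS*.

Junyent, M.; Jonsson, A.; and Gómez, V. 2018. Improving width-based planning with compact policies. arXiv:1806.05898.

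Kaczmarczyk, A., and Schierreich, Š. 2026. Computing, or even approximating, planning width is hard, really. arXiv:2612.25088.

Larsen, K. G., and Williams, R. 2017. Faster online matrix-vector multiplication. *SODA*.

Lipovetzky, N., and Geffner, H. 2012. Width and serialization of classical planning problems. *ECAI*.

Nguyen, V. B. 2026. Planning width is hard to approximate even given the unique optimal plan. arXiv:2611.25484.

*Rectangular k-wise matrix multiplication, triangle listing, and unified fine-grained refutations.* 2026. arXiv:2612.27091.

Singh, A.; Lipovetzky, N.; Ramirez, M.; and Segovia-Aguas, J. 2021. Approximate novelty search. *ICAPS*.

Song, Umboh, Helmert, et al. 2026. *ICAPS*; as cited by Nguyen (2026).

Vassilevska Williams, V., and Williams, R. 2018. Subcubic equivalences between path, matrix, and triangle problems. *Journal of the ACM* 65(5).
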